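# Kernel Sliced Inverse Regression with Random Directions and Concentrated Features: Gaussian Equivalence and Optimality across Spectral Scales

Claude

*Autonomous unpublished manuscript*

Kernel sliced inverse regression (KSIR) rests on a linear design condition that can fail even in high dimensions, because the eigenvalues of a kernel occupy many scales. We study the KSIR model with random directions, assuming that quadratic forms of the feature map concentrate and that no eigenvalue dominates. For subgaussian directions and a sliced response with Lipschitz link, the Bayes learning curve agrees asymptotically with that of a Gaussian functional model, uniformly over spectra and sample sizes. One pass of ridge KSIR does not share this equivalence. For Gaussian process directions, separated spectral levels, and the usual coverage condition, we show that an iteration of ridge KSIR is asymptotically Bayes optimal at sample sizes between the levels, without knowing the link or the design. The results apply to the Gaussian kernel with the median bandwidth under any nondegenerate design with a bounded Poincaré constant.

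## 1. Introduction

Nonlinear dimension reduction looks for a few functions of a predictor $X\in\mathbb R^p$ that carry its information about a response $Y$. Kernel sliced inverse regression [1–3] applies the method of Li [4] to a feature map $\phi$ under the model

$$Y\perp\!\!\!\perp X\mid S(X),\qquad S(X)=\big(\langle\beta_1,\phi(X)\rangle,\ldots,\langle\beta_d,\phi(X)\rangle\big).\tag{1}$$

Its promise is that the effective dimension reduction (e.d.r.) directions $\beta_j$ can be estimated about as easily as a regression function, although the link between $S$ and $Y$ is unknown.

Wu, Liang, and Mukherjee [1] proved that regularized KSIR is consistent under the linear design condition, which requires every feature to have a linear regression on $S$. They support this condition by the theorem of Hall and Li [5] on typical projections in high dimensions. That theorem and its refinements [6, 7] concern a standardized vector with a Lebesgue density. An infinite dimensional feature map has no density, and its eigenvalues lie on many scales. The square of a coarse component of $S$ can then be a feature at a finer scale, which biases KSIR even for typical directions (Section 4.2). The theory in [8, 9] dispenses with the condition by estimating a $\sigma$-field instead of the directions, for a fixed distribution.

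This paper asks whether the promise holds for typical directions all the same. We assume that quadratic forms of $\phi(X)$ concentrate and that no eigenvalue dominates, and we prove three results.

1. Projections along any subgaussian random directions are nearly jointly normal, however the directions depend on each other and whatever the spectrum (Theorem 2).
2. For such directions and a sliced response with Lipschitz link, the best attainable prediction accuracy is nearly that obtained when $\phi(X)$ is replaced by a Gaussian element with the same covariance. The comparison is uniform in the sample size. When no eigenvalue dominates, concentration of quadratic forms is also necessary for the equivalence to hold over this class of priors (Theorem 3).
3. For Gaussian process directions, separated spectral levels, and links satisfying the coverage condition, iterating ridge KSIR removes the bias. The iteration attains the Bayes accuracy at sample sizes between the levels (Theorem 5).

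Normality of projections on independent random directions goes back to [10, 11], and concentration of quadratic forms is the standard hypothesis for the Marchenko–Pastur law [12, 13]. Bayes errors for index models are known for designs with independent entries and sample size proportional to the dimension [14, 15]. Gaussian equivalence for empirical risk minimization is proved in the proportional regime in [16, 17]. At polynomial sample sizes there are results for kernel ridge regression [18, 19]. For random features of Gaussian predictors at $n\asymp p^2$, it is shown in [20] that equivalence can fail, and a conditional version is proved. Polynomial features of Gaussian or spherical predictors are learned by layered methods in [21, 22]. To our knowledge, no earlier equivalence theorem covers nonlinear links, arbitrary spectra, and all sample sizes together.

## 2. Mercer Kernels and Random e.d.r. Directions

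Let $\phi$ map into a separable Hilbert space $\mathcal H$ with norm $|\cdot|$. We center and scale it so that $\mathbb E\phi(X)=0$ and

$$\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]=\sum_i w_i\,e_i\otimes e_i,\qquad w_1\ge w_2\ge\cdots,\qquad \sum_iw_i=1.\tag{2}$$

Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\phi_i=\langle e_i,\phi\rangle$. Let $\|\cdot\|_P$ be the $L^2$ norm under the law $P$ of $X$. A sequence $u=(u_i)$ is identified with the function $u(X)=\sum_iu_i\phi_i(X)$ whenever $\|u\|_P^2=\sum_iw_iu_i^2$ is finite. Directions may thus lie in the $L^2$ closure of $\mathcal H$, as Gaussian process paths do.

Our condition on the kernel and the design is expressed through

$$\eta=\sup_{\|B\|\le1}\mathbb E\big|\langle\phi(X),B\phi(X)\rangle-\operatorname{tr}(B\Sigma)\big|,\qquad \delta=\eta+w_1,\tag{3}$$

where $B$ ranges over self-adjoint operators. The features are not whitened in (3). As a result, a Lipschitz feature map and a concentrated design are enough to make $\delta$ small (Section 4.1).

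**Definition 1.** A random sequence $u$, independent of the predictors, is *$K$-subgaussian* if $\mathbb E\exp\langle a,u\rangle\le\exp(K^2|a|^2/2)$ for every finitely supported $a$.

Independent standard normal coordinates give the Gaussian process with covariance $k$. The definition also allows non-Gaussian and dependent coordinates. The following theorem is proved in Appendix A.

**Theorem 2.** *For all $K,\varepsilon>0$ there is $\delta_0>0$, depending only on $K$ and $\varepsilon$, such that if $\delta\le\delta_0$, then every $K$-subgaussian $u$ satisfies*

$$\mathbb E_u\Big|\mathbb E_Xe^{iu(X)}-e^{-\|u\|_P^2/2}\Big|\le\varepsilon.\tag{4}$$

If $u^1,\ldots,u^r$ are $K$-subgaussian, Hölder's inequality shows that $\sum t_ju^j$ is $K\sum|t_j|$-subgaussian under every coupling. Hence (4) gives joint normality under every coupling, in the spirit of the theorem of Peccati and Tudor for Wiener chaos [23]. We apply it to several draws from one posterior distribution. Each draw has the prior as its marginal law, whatever the sample size.

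## 3. Optimal Estimation in the Kernel Model

### 3.1. Equivalence with a Gaussian Functional Model

We identify $Y$ with the index of its slice and write (1) as

$$\mathbb P(Y=h\mid X,\beta,F)=F_h(S(X)),\qquad S=\beta(X)=(\beta_1(X),\ldots,\beta_d(X)),\tag{5}$$

where $F$ maps $\mathbb R^d$ to the probability simplex of $\mathbb R^H$. Given $(\beta,F)$, the observations are independent. Let $\mathcal Q(d,H,K,L)$ be the class of priors for $(\beta,F)$ under which each $\beta_j$ is $K$-subgaussian and $F$ is $L$-Lipschitz. The link may be unknown and may depend on $\beta$.

For a sample of size $n$, let $\mathcal E_n$ be the entropy of the responses given the predictors. Let $I_n$ be the mutual information between $(\beta,F)$ and the sample. At a new point $X$, put

$$\pi_n(X)=\mathbb E[F(S(X))\mid X,\text{ sample}],\qquad R_n(\Psi)=\mathbb E\Psi(\pi_n(X)),\tag{6}$$

where $\Psi$ is continuous and concave. For any bounded loss, the choice $\Psi(\pi)=\inf_a\sum_h\pi_h\operatorname{loss}(a,h)$ makes $R_n$ the least average risk of any method.

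The *Gaussian functional model* has the same prior, with $\phi(X)$ replaced by $\xi\sim N(0,\Sigma)$. Its quantities carry a superscript $G$. In this model the linear design condition of functional SIR [24] holds exactly, and the kernel and design enter only through $(w_i)$.

**Theorem 3.** *Fix $d,H,K,L,\Psi$, and $\varepsilon>0$. There are $\delta_0>0$ and $n_0$, depending only on these, such that the following hold whenever $\delta\le\delta_0$ and the prior is in $\mathcal Q(d,H,K,L)$.*

(i) *For every $n\ge1$, $|\mathcal E_n-\mathcal E_n^G|\le\varepsilon n$ and $|I_n-I_n^G|\le\varepsilon n$.*

(ii) *For every $n\ge n_0$, with $n'=\lceil(1+\varepsilon)n\rceil$,*

$$R_{n'}(\Psi)\le R^G_n(\Psi)+\varepsilon,\qquad R^G_{n'}(\Psi)\le R_n(\Psi)+\varepsilon.\tag{7}$$

*Conversely, consider a sequence of kernels and designs with $w_1\to0$. If $\mathcal E_1-\mathcal E_1^G\to0$ uniformly over $\mathcal Q(1,2,1,1)$, then $\eta\to0$.*

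The proof is in Appendix B. No relation between $n$ and $p$ is assumed, and there is no condition on the decay of the eigenvalues.

### 3.2. Iterating Regularized KSIR

Theorem 3 concerns the Bayes rule. To obtain a practical method, we remove the contribution of the coarse scales from the response before estimating a finer one.

Let $T(Y)\in\mathbb R^H$ be the vector of slice indicators. Choose regularization parameters $s_1,\ldots,s_q$ and a width $\tau>0$. The functions

$$\chi_c(v)=\prod_{h=1}^H\big(1-|v_h/\tau-c_h|\big)_+,\qquad c\in\mathbb Z^H,\tag{8}$$

sum to one and serve as soft slices. Split the sample into $2q+1$ batches of size $m=\lfloor n/(2q+1)\rfloor$, and set $\widehat f_0=0$. For $j=0,\ldots,q$, perform the following steps, each on a new batch.

1. Slice on the current variates:
$$\widehat\pi_j(x)=\sum_c\chi_c(\widehat f_j(x))\,\frac{\sum_i\chi_c(\widehat f_j(x_i))\,T(y_i)}{\sum_i\chi_c(\widehat f_j(x_i))}.\tag{9}$$
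An undefined ratio is replaced by the uniform probability vector. If $j=q$, stop.

2. Fit each coordinate $r_i$ of the residuals $T(y_i)-\widehat\pi_j(x_i)$ by minimizing
$$\frac1m\sum_i\big(r_i-b_0-\langle b,\phi(x_i)\rangle\big)^2+s_{j+1}|b|^2\tag{10}$$
over $b_0\in\mathbb R$ and $b\in\mathcal H$. Add the fitted functions to $\widehat f_j$ to obtain $\widehat f_{j+1}$.

Problem (10) is a linear system in the centered Gram matrix. The first round applies $(\widehat\Sigma+s_1I)^{-1}$ to the slice means, so its output spans the ridge KSIR directions of [1]. Alternating a linear fit with a fit of the link is the idea of the Isotron [25], whose analysis uses a monotone link. Here the decreasing regularization takes the place of monotonicity.

### 3.3. Consistency and Optimality

We consider a sequence of kernels, designs, and sample sizes, with $q,d,H$, and $F$ fixed.

**Assumption 4.** We have $\delta\to0$. For a constant $A$, $k(X,X)\le A$ almost surely, and there are integers $0=N_0<N_1<\cdots<N_{q+1}$ with

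$$N_{j-1}/N_j\to0,\qquad w_{N_{j-1}+1}\le A/N_j,\qquad j=1,\ldots,q+1.\tag{11}$$

We call $\{N_{j-1}+1,\ldots,N_j\}$ the $j$th level. Let $\beta^{(j)}$ be $\beta$ restricted to its first $N_j$ coordinates. With $Z\sim N(0,I_d)$, put

$$M=\mathbb E[F(Z)Z^T]\in\mathbb R^{H\times d}.$$

The condition $\operatorname{rank}M=d$ is the usual coverage condition of SIR: the slice means span the index space.

**Theorem 5.** *Suppose that Assumption 4 holds, that $\beta_1,\ldots,\beta_d$ are independent Gaussian processes with covariance $k$, and that $F$ is measurable with $\operatorname{rank}M=d$. Let $s_jN_j\to0$ and $s_jN_{j+1}\to\infty$ for $j\le q$, and let $ns_q\to\infty$. Then*

$$\lim_{\tau\to0}\limsup_{n\to\infty}\mathbb E\big\|\widehat f_q-M\beta^{(q)}\big\|_P^2=0.\tag{12}$$

*If also $n/N_{q+1}\to0$, then*

$$\lim_{\tau\to0}\limsup_{n\to\infty}\mathbb E\|\widehat\pi_q-\pi_n\|_P^2=0,\tag{13}$$

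*and every estimator $\widetilde\beta$, even one that knows $F$ and $P$, satisfies*

$$\mathbb E\|\widetilde\beta-\beta\|_P^2\ge\mathbb E\|\beta^{(q)}-\beta\|_P^2-o(1).\tag{14}$$

The proof is in Appendix C. Admissible parameters $s_j$ exist whenever $n/N_q\to\infty$. Since $M$ is injective, (12) and (14) say that for $N_q\ll n\ll N_{q+1}$ the method recovers the whole estimable part of the e.d.r. directions, up to a change of basis. By (13), its predictions approach those of the Bayes rule that knows the link. The plug-in decisions are therefore asymptotically optimal for every bounded loss.

## 4. Application to the Gaussian Kernel

### 4.1. Verification of the Assumptions

Say that $P$ has Poincaré constant $C_P$ if $\operatorname{var}g(X)\le C_P\mathbb E|\nabla g(X)|^2$ for all smooth Lipschitz $g$.

**Proposition 6.** *Let $p\to\infty$ with $\mathbb E|X-\mathbb EX|^2\asymp p$. Take the kernel $\exp(-|x-x'|^2/2\sigma^2)$ with $\sigma^2\asymp p$, centered and scaled as in (2).*

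(i) *If $C_P=o(p)$, then $\delta\to0$.*

(ii) *If $C_P=O(1)$, then Assumption 4 holds for every fixed $q$, with $N_j=\binom{p+j}{j}$ for $j\ge1$.*

The proof is in Appendix D. The median pairwise distance, used as the bandwidth in [1], has this order. Part (i) covers every isotropic log-concave design, since $C_P=O(\log p)$ for such designs [26]. Part (ii) covers the sphere of radius $\sqrt p$. It also covers every image of a standard Gaussian vector under an $O(1)$-Lipschitz map with total variance of order $p$. For these designs, $q$ rounds are optimal throughout $p^q\ll n\ll p^{q+1}$.

### 4.2. Importance of Iteration

Let $X$ be uniform on the sphere of radius $\sqrt p$, and let $\sigma^2=p$. The eigenspaces are the spherical harmonics. Those of degree $j$ have eigenvalue of order $p^{-j}$ and total eigenvalue tending to $m_j=1/((e-1)j!)$; see [18]. We use them as the levels.

Take $d=1$, let $\beta$ be the Gaussian process, and write $y_j$ for its component of degree $j$. Under the joint law of $\beta$ and $X$, the variables $y_j(X)$ are independent normals. Use the two slices $\{S>c\}$ and $\{S\le c\}$, with $c\ne0$.

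Run ridge KSIR once, with $p^{-3}\ll s\ll p^{-2}$ and $ns\to\infty$. Let $\gamma$ be the standard normal density. By Lemmas C.1 and C.2, the fit to the first slice is asymptotically $\gamma(c)y_2$ plus the projection of $\mathbb P(S>c\mid y_1)$ on polynomials of degree at most two. By rotation invariance, this projection is a quadratic in $y_1$. Since

$$\mathbb E[1_{Z>c}Z]=\gamma(c),\qquad \mathbb E[1_{Z>c}(Z^2-1)]=c\gamma(c),$$

the KSIR variate is asymptotically, up to location and scale,

$$y_1+y_2+\frac c2\,(y_1^2-m_1).\tag{15}$$

This is not a function of the estimable direction $y_1+y_2$. Its squared correlation with that direction tends to $\{1+c^2/(3(e-1))\}^{-1}$, which is arbitrarily small for large $c$. In the Gaussian functional model the quadratic term is absent. By Theorem 5, two rounds of the iteration remove it in the kernel model too.

## 5. Discussion

It is observed in [1] that KSIR is formally a case of functional SIR. Theorem 3 shows that, for subgaussian directions and small $\delta$, the estimation problem is about as hard as the Gaussian functional problem with the same spectrum. Section 4.2 shows that this statement about the problem does not carry over to each algorithm. In the setting of Theorem 5, a decreasing sequence of regularization parameters restores what the failure of the linear design condition takes away.

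The results are averages over random directions, and their errors are additive, without rates. They do not apply to a fixed kernel and design, for which $\delta$ is a positive constant. Theorem 5 does not give optimality in the windows $n\asymp N_j$ or for spectra without separated levels. Theorem 3 still identifies the Bayes accuracy with that of the Gaussian model in those cases, and it remains open when an efficient method attains it.

## Appendices

## A. Proof of Theorem 2

### A.1. Preliminaries

In this appendix, $C$ depends only on $K$. Put $\Phi(u)=\mathbb E_Xe^{iu(X)}$. Both $\Phi(u)$ and $e^{-\|u\|_P^2/2}$ are $1$-Lipschitz for $\|\cdot\|_P$. Deleting coordinates whose eigenvalues sum to $t$ therefore changes the left side of (4) by at most $2K\sqrt t$. So we may keep only finitely many coordinates, all with $w_i>0$.

For a block $J$ of coordinates, let $\psi=(\phi_i(X))_{i\in J}$, $\Lambda=\mathbb E\psi\psi^T$, and $s=\|\Lambda\|$. Then $\|\Lambda\|_{\rm HS}^2\le s$. For a complex function $a$ of $X$ with $|a|\le1$, put

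$$\Delta_a=\mathbb E[a(\psi\psi^T-\Lambda)].$$

The real and imaginary parts of $\Delta_a$ have operator norm at most $2s$. By duality and (3), they have trace norm at most $\eta$. Consequently

$$|\mathbb E[a\psi]|^2\le s\,\mathbb E|a|^2,\qquad\|\Delta_a\|_{\rm HS}^2\le4s\eta.\tag{A.1}$$

Let $y$ be $K$-subgaussian. For finite sets $\mathcal V$ of vectors and $\mathcal A$ of such functions,

$$\mathbb E\max_{v\in\mathcal V}|\langle y,v\rangle|\le C\max_{\mathcal V}|v|\sqrt{1+\log|\mathcal V|},\tag{A.2}$$

$$\mathbb E\max_{a\in\mathcal A}|\langle y,\Delta_ay\rangle|\le C(\eta+s\log|\mathcal A|).\tag{A.3}$$

The first is the usual maximal inequality. For the second, let $D$ be the matrix absolute value of the real or imaginary part of $\Delta_a$. With $g$ standard normal and $\lambda=1/(8K^2s)$,

$$\mathbb Ee^{\lambda\langle y,Dy\rangle}=\mathbb Ee^{\sqrt{2\lambda}\langle y,D^{1/2}g\rangle}\le\mathbb Ee^{\lambda K^2\langle g,Dg\rangle}\le e^{2\lambda K^2\eta}.$$

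Summing over $\mathcal A$ and applying Jensen's inequality gives (A.3).

### A.2. An Entropy Bound

For fixed $a$, define

$$c(u)=\mathbb E[ae^{i\langle u,\psi\rangle}],\qquad V_a(u)=\nabla c(u)+c(u)\Lambda u.$$

By (A.1), $|V_a(u)|\le\sqrt s(1+\|u\|_P)$. Differentiating $e^{t^2\|u\|_P^2/2}c(tu)$ in $t$ gives

$$\big|c(u)-e^{-\|u\|_P^2/2}c(0)\big|\le\sup_{0\le t\le1}|\langle u,V_a(tu)\rangle|.\tag{A.4}$$

We show that $V_a$ takes few essentially different values. The counting step is the Gaussian shift argument behind the dual Sudakov inequality; compare [27].

**Lemma A.1.** *Let $r,\theta,\gamma>0$, and suppose that $\eta+s$ is small enough in terms of these numbers. For every $a$ and every $\mathcal U\subset\{|u|\le r/\sqrt s\}$, the set $V_a(\mathcal U)$ contains a $\gamma\sqrt s$-net of itself with at most $4e^{\theta/s}$ points.*

*Proof.* Put $R=r/\sqrt\theta$ and $\alpha=e^{-R^2\operatorname{tr}\Lambda/2}\ge e^{-R^2/2}$. Let $C'$ denote constants depending only on $r$ and $R$. Fix $u\in\mathcal U$, let $g$ be standard normal, and set

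$$\zeta=c(u+Rg)-\alpha c(u),\qquad U=\nabla c(u+Rg)-\alpha\nabla c(u)+\alpha Rc(u)\Lambda g.$$

Averaging over $g$ inserts the factor $e^{-R^2|\psi|^2/2}$ in $c$ and $\nabla c$. By (3),

$$\mathbb E\big(e^{-R^2|\psi|^2/2}-\alpha\big)^2\le R^2\eta/2.$$

Thus $|\mathbb E\zeta|^2\le C'\eta$ and $|\mathbb EU|^2\le C's\eta$.

The gradient of $\zeta$ in $g$ has norm at most $R\sqrt s$. The Jacobian of $U$ is $-R(\Delta_v+\zeta\Lambda)$, where $v=ae^{i\langle u+Rg,\psi\rangle}$. The Gaussian Poincaré inequality and (A.1) now give

$$\mathbb E|\zeta|^2\le C'(\eta+s),\qquad\mathbb E|U|^2\le C's(\eta+s).$$

We have the identity

$$V_a(u+Rg)-\alpha V_a(u)=U+\zeta\Lambda(u+Rg),$$

and $\mathbb E|\Lambda(u+Rg)|^2\le s(r^2+R^2)$. Hence

$$\mathbb E|\alpha^{-1}V_a(u+Rg)-V_a(u)|\le C'\sqrt{s(\eta+s)}.\tag{A.5}$$

Suppose that $V_a(u_1),\ldots,V_a(u_N)$ are pairwise more than $\gamma\sqrt s$ apart, with $u_l\in\mathcal U$. The sets

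$$E_l=\{z:|\alpha^{-1}V_a(z)-V_a(u_l)|\le\gamma\sqrt s/2\}$$

are disjoint. By (A.5), $\mathbb P(u_l+Rg\in E_l)\ge1/2$ when $\eta+s$ is small. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio gives

$$\tfrac14\le\mathbb P(Rg\in E_l)\,e^{|u_l|^2/R^2}\le\mathbb P(Rg\in E_l)\,e^{\theta/s}.$$

Summing gives $N\le4e^{\theta/s}$. A maximal separated set is the required net. ∎

### A.3. Decomposition of the Spectrum

Fix an integer $\ell\ge2$. Put $\rho=\ell^{-3/2}$ and $\theta=\rho^4$. Choose $b>0$ with $e^{-b}\log(3/\rho^2)\le\theta$, and put $\kappa=e^{2\ell(\ell+1)b}$.

Place mass $w_i$ at the point $-\log w_i$. Taking quantiles gives a nonempty set $Q$ of at most $\ell$ points such that each component of $\mathbb R\setminus Q$ has mass at most $1/\ell$. One of the disjoint sets

$$\{t:jb<\operatorname{dist}(t,Q)\le(j+1)b\},\qquad j=1,\ldots,\ell,$$

has mass at most $1/\ell$. Fix this $j$ and delete the corresponding coordinates, at a cost of $2K/\sqrt\ell$ in (4). Group the remaining coordinates as follows.

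- Each component of $\{\operatorname{dist}(\cdot,Q)\le(j+1)b\}$ gives a *narrow* block. Its eigenvalues differ by a factor of at most $\kappa$.
- Each component of the complement gives a *light* block. Its eigenvalues sum to at most $1/\ell$.

There are at most $2\ell+1$ blocks. Distance to $Q$ is $1$-Lipschitz, so retained points in different blocks are more than $b$ apart.

Order the nonempty blocks by decreasing eigenvalues. For a block $J$, let $y$ be the restriction of $u$ to $J$, and let $x$ be its restriction to the earlier blocks. We claim that, if $\delta$ is small enough in terms of $K$ and $\ell$,

$$\mathbb E\big|\Phi(x+y)-\Phi(x)e^{-\|y\|_P^2/2}\big|\le C\rho.\tag{A.6}$$

Telescoping then bounds the left side of (4) by $2K/\sqrt\ell+C(2\ell+1)\rho\le C/\sqrt\ell$, which proves the theorem.

### A.4. Proof of (A.6)

The eigenvalues in earlier blocks are at least $e^bs$, so there are at most $e^{-b}/s$ of them. The set $\{\|x\|_P\le1/\rho\}$ therefore has a $\rho$-net in $\|\cdot\|_P$ with at most $(3/\rho^2)^{e^{-b}/s}\le e^{\theta/s}$ points. Let $\mathcal A$ consist of the functions $e^{ix'(X)}$, with $x'$ in this net.

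Since $\mathbb P(\|x\|_P>1/\rho)\le K^2\rho^2$, the left side of (A.6) is at most $C\rho+\mathbb ED(y)$, where

$$D(y)=\max_{a\in\mathcal A}\Big|\mathbb E_X\big[a\big(e^{iy(X)}-e^{-\|y\|_P^2/2}\big)\big]\Big|.$$

The set $\mathcal A$ is deterministic, so the dependence between $x$ and $y$ plays no further role. We may assume $\delta\le\theta$.

*Narrow blocks.* Here $|J|\le\kappa/s$. Put $r=\sqrt\kappa/\rho$ and

$$\mathcal U=\{v:|v|\le r/\sqrt s,\ \|v\|_P\le1/\rho\}.$$

Then $\mathbb P(y\notin\mathcal U)\le2K^2\rho^2$. Apply Lemma A.1 with $\gamma=\rho/r$ to each $a\in\mathcal A$. The union $\mathcal V$ of the nets has at most $4e^{2\theta/s}$ points, each of norm at most $2\sqrt s/\rho$.

For $y\in\mathcal U$, (A.4) gives $D(y)\le\rho+\max_{\mathcal V}|\langle y,v\rangle|$. Since $D\le2$, (A.2) yields

$$\mathbb ED(y)\le C\rho+C\sqrt{s+\theta}/\rho\le C\rho.$$

*Light blocks.* Taylor expansion of both exponentials gives

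$$D(y)\le\max_{\mathcal A}|\langle y,\mathbb E[a\psi]\rangle|+\max_{\mathcal A}|\langle y,\Delta_ay\rangle|+\mathbb E_X\min\{|y(X)|^3,y(X)^2\}+\|y\|_P^4.$$

By (A.1)–(A.3), the first two terms have expectations at most $C\sqrt{s+\theta}$ and $C(\eta+\theta)$. The third has expectation at most

$$C\,\mathbb E\min\{|\psi|^3,|\psi|^2\}\le C(\ell^{-3/2}+\eta),$$

because $t\mapsto\min(t^{3/2},t)$ is Lipschitz and $\mathbb E\big||\psi|^2-\operatorname{tr}\Lambda\big|\le\eta$. By Minkowski's inequality, the last has expectation at most $C\ell^{-2}$. The sum is at most $C\rho$. ∎

## B. Proof of Theorem 3

We exchange observations one at a time, following Lindeberg's method as used in [28]. The next lemma makes the cost of an exchange independent of $n$.

**Lemma B.1.** *Let $W$ be any random element such that $(W,\beta,F)$ is independent of $X$ and $\xi$. Put $\pi^W(X)=\mathbb E[F(\beta(X))\mid W,X]$, and define $\pi^W(\xi)$ likewise. For every continuous $\Psi$,*

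$$\mathbb E\Psi(\pi^W(X))-\mathbb E\Psi(\pi^W(\xi))\to0\quad\text{as }\delta\to0,$$

*uniformly over $W$ and over $\mathcal Q(d,H,K,L)$.*

*Proof.* By the Weierstrass theorem, we may take $\Psi(\pi)=\pi_{h_1}\cdots\pi_{h_r}$. Given $W$, draw $(\beta^l,F^l)$, $l\le r$, independently from the conditional law of $(\beta,F)$. Given these draws, let $\mu$ and $\nu$ be the laws of $(\beta^l(X))_l$ and $(\beta^l(\xi))_l$ on $\mathbb R^{N}$, where $N=rd$. The difference in the lemma is $\mathbb E\int f\,d(\mu-\nu)$, with

$$f(v_1,\ldots,v_r)=\prod_lF^l_{h_l}(v_l).$$

This function is bounded by one and is $rL$-Lipschitz.

Convolve both laws with $N(0,\lambda^2I)$, and use Fourier inversion on the ball of radius $R$. This gives

$$\mathbb E\Big|\int f\,d(\mu-\nu)\Big|\le2rL\lambda\sqrt N+\frac{2N(K^2+\lambda^2)}{R^2}+(2R)^N\!\int\mathbb E|\widehat\mu(t)-\widehat\nu(t)|\,e^{-\lambda^2|t|^2/2}dt.$$

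Each $\beta^l$ has the prior as its marginal law. Thus $u=\sum_{l,j}t_{lj}\beta_j^l$ is $K\sum|t_{lj}|$-subgaussian, and $\mathbb E|\widehat\mu(t)-\widehat\nu(t)|$ is the left side of (4). By Theorem 2 and dominated convergence, the integral tends to zero uniformly. Now let $\lambda\to0$ and $R\to\infty$. ∎

*Proof of (i).* Consider a sample in which some predictors come from each model. Its entropy is the entropy of all responses but the $i$th, plus the conditional entropy of the $i$th. The first term does not depend on the type of the $i$th predictor. The second is $\mathbb E\Psi(\pi^W)$, where $\Psi$ is Shannon entropy and $W$ consists of the other observations. By Lemma B.1, each of the $n$ exchanges costs $o(1)$, uniformly.

Moreover, $I_n=\mathcal E_n-n\mathbb E\Psi(F(S))$. The last term is handled by taking $W=(\beta,F)$.

*Proof of (ii).* Let $\mathfrak h$ be binary entropy. For $v\in[1/4,3/4]^H$, put $\Psi_v(\pi)=\mathfrak h(v^T\pi)$. These functions are concave and Lipschitz.

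Their span is dense in the continuous functions on the simplex. Indeed, suppose that a signed measure annihilates them. Take $v=c\mathbf 1+tz$ and differentiate $j$ times at $t=0$, choosing $c\in(1/4,3/4)$ with $\mathfrak h^{(j)}(c)\ne0$. The measure then annihilates every $(z^T\pi)^j$, so it is zero. Fix a finite linear combination of the $\Psi_v$ that is uniformly within $\varepsilon/4$ of $\Psi$.

Let $N$ be a large integer, $n\ge N/\varepsilon$, and $b=\lfloor\varepsilon n/N\rfloor$. In each model, $\pi_n$ is a martingale of norm at most one. Among $N$ consecutive windows of length $b$ starting at $n$, there is therefore one, $[a,a+b]$, with

$$\mathbb E|\pi_{a+b}-\pi_a|^2\le2/N\quad\text{in both models}.\tag{B.1}$$

Take $a$ ordinary observations, followed by $b$ observations whose response is replaced by a Bernoulli variable with mean $v_Y$. The exchange argument applies to this sample, with $\Psi_v$ for the coarsened responses. It also applies to the first $a$ observations alone. Subtract the two entropies and use the chain rule. The average of the $b$ successive conditional entropies then agrees in the two models up to $o(1)(a+b)/b$, and $(a+b)/b\le2N(1+\varepsilon)/\varepsilon$.

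By Jensen's inequality, each of these conditional entropies lies between $R_{a+b}(\Psi_v)$ and $R_a(\Psi_v)$ in its own model. With (B.1), this gives

$$|R_a(\Psi_v)-R_a^G(\Psi_v)|\le C_HN^{-1/2}+o(1).$$

Choose $N$ large and then $\delta$ small. We obtain $|R_a(\Psi)-R_a^G(\Psi)|\le\varepsilon$. Since $n\le a\le n'$ and both risks decrease with the sample size, (7) follows.

*Proof of the converse.* Let $\Pi$ be an orthogonal projection, and let $\beta$ be a centered Gaussian sequence with covariance $\langle e_i,\Pi e_j\rangle$. Take $F_1(t)=(1+\cos t)/2$. Put $Z=|\Pi\phi(X)|^2$ and $z=\mathbb EZ\le1$. Then $\mathcal E_1=\mathbb E\vartheta(Z)$, where

$$\vartheta(t)=\mathfrak h\Big(\frac{1+e^{-t/2}}2\Big)=\log2-\sum_{j\ge1}\frac{e^{-jt}}{2j(2j-1)}.$$

The variance of $|\Pi\xi|^2$ is at most $2w_1$, so $\mathcal E_1^G-\vartheta(z)\to0$ uniformly in $\Pi$. Jensen's inequality, applied to the terms with $j\ge2$, gives

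$$\vartheta(z)-\mathcal E_1\ge\tfrac12(\mathbb Ee^{-Z}-e^{-z})\ge c\,\mathbb E\min\{(Z-z)^2,|Z-z|\}$$

for an absolute $c>0$. Hence $\sup_\Pi\mathbb E|Z-z|\to0$. Every self-adjoint contraction $B$ equals $\int_0^1(1_{B>t}-1_{B<-t})\,dt$, so $\eta\to0$. ∎

## C. Proof of Theorem 5

### C.1. Preliminaries

Let $\mathcal V_j$ be the span of $1,\phi_1,\ldots,\phi_{N_j}$, and let $P_j$ be the $L^2(P)$ projection onto it. Put

$$y_j=\beta^{(j)}-\beta^{(j-1)},\qquad \overline F_j(X)=\mathbb E[F(S)\mid X,\beta^{(j)}].$$

Assumption 4 gives $(N_j+1)w_{N_j+1}\to0$ for $0\le j\le q$.

Since $k(X,X)\to1$ in mean, the law of $S$, averaged over $\beta$, tends to $N(0,I_d)$ in total variation. For each $\varepsilon>0$ there is therefore a trigonometric polynomial $F^\varepsilon$, with corresponding matrix $M^\varepsilon$, such that

$$\limsup\mathbb E|F(S)-F^\varepsilon(S)|^2\le\varepsilon^2,\qquad\|M-M^\varepsilon\|\le\varepsilon.\tag{C.1}$$

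Conditional expectations and projections do not increase this error.

Let $\mathcal S_s$ be the population ridge smoother. It fixes constants, multiplies $\phi_i$ by $w_i/(w_i+s)$, and annihilates their orthogonal complement. The conditions on $s_j$ give

$$\|\mathcal S_{s_j}(I-P_j)\|\le\frac{w_{N_j+1}}{s_j}\to0,\qquad\mathbb E\|(I-\mathcal S_{s_j})y_j\|_P^2\le dN_js_j\to0.\tag{C.2}$$

The next lemma is a leave-one-out bound of the kind given in [29].

**Lemma C.1.** *Let $\widehat f$ minimize (10), with parameter $s$, for i.i.d. pairs $(x_i,r_i)$ with $|r_i|\le1$ and regression function $f$. If $1/m\le s\le1$, then $\mathbb E\|\widehat f-\mathcal S_sf\|_P^2\le C_A/(ms)$.*

*Proof.* Let $\mathcal L$ be the population version of (10). Add one observation, and minimize the sum of the $m+1$ squared residuals plus $ms|b|^2$. Call the new slope $\widetilde b$ and the last residual $e$. The normal equations give

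$$|\widetilde b-\widehat b|\le\frac{2\sqrt A\,|e|}{ms},\qquad|r_{m+1}-\widehat f(x_{m+1})|\le\Big(1+\frac1m+\frac{4A}{ms}\Big)|e|.$$

Comparison with the zero function gives $s|\widehat b|^2\le1$, $s|\widetilde b|^2\le2$, and, by exchangeability, $\mathbb Ee^2\le1$. Therefore

$$\mathbb E\mathcal L(\widehat f)\le\mathbb E\Big[e^2+\frac{ms}{m+1}|\widetilde b|^2\Big]+\frac{C_A}{ms}\le\min\mathcal L+\frac{C_A}{ms}.$$

Finally, $\mathcal L(\widehat f)-\min\mathcal L\ge\|\widehat f-\mathcal S_sf\|_P^2$. ∎

### C.2. Linearity of the Residual

The following lemma replaces the linear design condition.

**Lemma C.2.** *For $1\le j\le q$, $\mathbb E\|P_j(F(S)-\overline F_{j-1})-My_j\|_P^2\to0$.*

*Proof.* By (C.1), linearity, and rotation invariance of $(\beta_1,\ldots,\beta_d)$, it suffices to take $d=1$ and $F(v)=e^{itv}$. Then $M=ite^{-t^2/2}$. Put $\alpha(x)=e^{-t^2k(x,x)/2}$. Since $k(X,X)\to1$ boundedly, it suffices to prove $\mathbb E\|P_jG\|_P^2\to0$ for

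$$G=e^{itS}-\overline F_{j-1}-it\alpha y_j.$$

Write $k=k_-+k_0+k_+$ for the contributions of the coordinates before, in, and after level $j$. The two terms subtracted in $G$ are mutually orthogonal projections of $e^{itS}$ under the prior. The covariance kernel of $G$ is thus

$$\alpha(x)\alpha(x')\big[e^{t^2k}-e^{t^2k_-}-t^2k_0\big].$$

By the Schur product theorem, $k^r-k_-^r\preceq r(k_0+k_+)k^{r-1}$ in the positive semidefinite order. Hence this covariance is dominated by $t^2(C_1+C_2)$, where

$$C_1=k_+\,\alpha(x)\alpha(x')e^{t^2k},\qquad C_2=k_0\,\varrho,\qquad\varrho=\alpha(x)\alpha(x')(e^{t^2k}-1).$$

We have $C_1(x,x')=\mathbb E_\beta[e^{itS(x)}k_+(x,x')e^{-itS(x')}]$. As an operator, $C_1$ is an average of unitary conjugates of $k_+$, so $\|C_1\|\le w_{N_j+1}$.

The kernel $\varrho$ is the covariance of $e^{itS}-\alpha$. Let $v$ be the product of two independent copies of this random function. Then $|v|\le4$ and $\mathbb E\,v(x)\overline{v(x')}=\varrho(x,x')^2$. Apply (A.1) to level $j$, where $s\le A/N_j$:

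$$\|C_2\|_{\rm HS}^2=\mathbb E_v\|\mathbb E_X[v\psi\psi^T]\|_{\rm HS}^2\le Cs\eta+2s\,\mathbb E\varrho(X,X')^2\le C\delta/N_j.$$

The last step uses $|\varrho|\le C|k|$ and $\mathbb Ek(X,X')^2=\sum w_i^2\le w_1$, with $C$ depending on $t$ and $A$. Therefore

$$\mathbb E\|P_jG\|_P^2\le t^2\big\{(N_j+1)\|C_1\|+\sqrt{N_j+1}\,\|C_2\|_{\rm HS}\big\}\to0.\qquad∎$$

### C.3. The Slicing Step

Write $f\approx g$ if $\lim_{\tau\to0}\limsup_n\mathbb E\|f-g\|_P^2=0$.

**Lemma C.3.** *For $0\le j\le q$, if $\widehat f_j\approx M\beta^{(j)}$, then $\widehat\pi_j\approx\overline F_j$.*

*Proof.* Condition on $\beta$ and the earlier batches. The population version of (9) is the operator

$$\mathcal Tg=\sum_c\chi_c(\widehat f_j)\,\frac{\mathbb E_X[\chi_c(\widehat f_j)g]}{\mathbb E_X\chi_c(\widehat f_j)},$$

with null terms omitted. It is a contraction on $L^2(P)$.

First fix $\tau$. By Lemma C.1 and (C.2), $\widehat f_j$ is within $o(1)$, in mean square, of the ball

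$$\mathcal B=\{f\in\mathcal V_j^H:\|f\|_P\le2q\}.$$

Up to an arbitrarily small error, only a fixed finite set of indices $c$ therefore matters. For each of them, the error of the ratio in (9), multiplied by $\mathbb E_X\chi_c(\widehat f_j)$, has mean $O(m^{-1/2})$. All the functions involved are bounded, so

$$\mathbb E\|\widehat\pi_j-\mathcal TF(S)\|_P^2\to0.$$

Next we show that, for each fixed $c$,

$$\mathbb E\sup_{f\in\mathcal B}\big|\mathbb E_X[\chi_c(f)(F(S)-\overline F_j)]\big|\to0.\tag{C.3}$$

By (C.1), we may take $F$ bounded and Lipschitz. Given $\beta^{(j)}$ and $f$, the inner expectation is a centered function of the remaining Gaussian coefficients, with Lipschitz constant $O(w_{N_j+1}^{1/2})$. It is therefore subgaussian with a constant of that order. A net of $\mathcal B$ of any fixed mesh has logarithmic size $O(N_j+1)$. The expected maximum over the net is $O(\{(N_j+1)w_{N_j+1}\}^{1/2})$, which tends to zero. Since $\chi_c$ is Lipschitz, (C.3) follows.

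Now $\mathbb E_X|\mathcal Tg|\le\sum_c|\mathbb E_X[\chi_c(\widehat f_j)g]|$. Together with (C.3) and boundedness, this gives

$$\mathbb E\|\mathcal T(F(S)-\overline F_j)\|_P^2\to0.$$

It remains to prove $\mathcal T\overline F_j\approx\overline F_j$. For $F^\varepsilon$, the function $\overline F_j$ is a finite linear combination of terms

$$\exp\Big(it^T\beta^{(j)}(X)-\frac{|t|^2}2\sum_{i>N_j}\phi_i(X)^2\Big).$$

By (3), it is within $o(1)$ of $g(\beta^{(j)})$, where $g$ has a Lipschitz constant depending only on $F^\varepsilon$. Let $M^+$ be a left inverse of $M$. By hypothesis, $g(\beta^{(j)})\approx g(M^+\widehat f_j)$. The operator $\mathcal T$ changes the last function by $O_\varepsilon(\tau)$ pointwise. Since $\mathcal T$ is a contraction, the root mean square of $\mathcal T\overline F_j-\overline F_j$ is at most $2\varepsilon$ in the double limit. Let $\varepsilon\to0$. ∎

### C.4. Completion of the Proof

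Suppose that $\widehat f_{j-1}\approx M\beta^{(j-1)}$, which is trivial for $j=1$. Lemmas C.1–C.3 and (C.2) give

$$\widehat f_j-\widehat f_{j-1}\approx\mathcal S_{s_j}(F(S)-\widehat\pi_{j-1})\approx\mathcal S_{s_j}P_j(F(S)-\overline F_{j-1})\approx My_j.$$

Induction proves (12), and Lemma C.3 gives $\widehat\pi_q\approx\overline F_q$.

Now assume $n/N_{q+1}\to0$. Let $z=\beta-\beta^{(q)}$, and let $W$ consist of $\beta^{(q)}$ and the sample. The mutual information between $z$ and $W$ is at most $n\log H$.

Talagrand's inequality [30] states that a law $\nu$ can be coupled to the standard Gaussian law with mean squared distance at most twice the relative entropy of $\nu$. Apply it conditionally on $W$ to finitely many coordinates of $z$, taking so many that the omitted eigenvalues sum to $o(1)$. We obtain a copy $z'$ of $z$, independent of $W$, with

$$\mathbb E\|z-z'\|_P^2\le2n\,w_{N_q+1}\log H+o(1)\to0.\tag{C.4}$$

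It follows that $\mathbb E\|\mathbb E[z\mid W]\|_P^2\to0$. The risk of any $\widetilde\beta$ is at least $\mathbb E\|z-\mathbb E[z\mid W]\|_P^2$, and this proves (14).

For Lipschitz $F$, (C.4) also gives

$$\mathbb E\big|\mathbb E[F(S)\mid W,X]-\overline F_q\big|^2\to0.$$

By (C.1), the same holds for measurable $F$. Hence $\widehat\pi_q\approx\mathbb E[F(S)\mid W,X]$. Taking conditional expectations given the sample and $X$ proves (13). ∎

## D. Proof of Proposition 6

Translate so that $\mathbb EX=0$. Before scaling, the covariance operator has trace $1-\mathbb E\exp(-|X-X'|^2/2\sigma^2)$, where $X'$ is an independent copy of $X$. The variable $|X-X'|$ has second moment of order $p$ and variance at most $2C_P=o(p)$. The trace is therefore bounded away from zero, and scaling affects only constants.

The centered feature map has norm at most $2$ and is $1/\sigma$-Lipschitz. For $\|B\|\le1$, the quadratic form $\langle\phi,B\phi\rangle$ is thus $4/\sigma$-Lipschitz. The Poincaré inequality gives $\eta=O(\sqrt{C_P/p})$ and $w_1=O(C_P/p)$. This proves (i), and the case $j=1$ of (ii).

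Let $j\ge2$. A function of norm one in the reproducing kernel Hilbert space has the form

$$f(x)=e^{-|x|^2/2\sigma^2}g(x),\qquad g(x)=\sum_{l\ge0}\frac{\langle a_l,x^{\otimes l}\rangle}{\sigma^l\sqrt{l!}},\qquad\sum_l|a_l|^2=1,$$

with symmetric tensors $a_l$. For $|x|=O(\sqrt p)$, the Cauchy–Schwarz inequality gives

$$|\nabla^jg(x)|^2\le\sigma^{-2j}\sum_{l\ge j}\frac{l^{2j}(|x|/\sigma)^{2(l-j)}}{l!}=O(p^{-j}).$$

A bounded Poincaré constant implies exponential concentration of Lipschitz functions [31]. Thus $\mathbb P(|X|>C\sqrt p)\le Ce^{-c\sqrt p}$ for suitable constants. Let $\widetilde X$ be the image of $X$ under a smooth $1$-Lipschitz map that fixes the ball of radius $C\sqrt p$ and takes values in the ball of twice that radius. The law of $\widetilde X$ satisfies the same Poincaré inequality.

The conditions $\mathbb E\nabla^lg(\widetilde X)=0$ for $l<j$ define a subspace of codimension at most $N_{j-1}$. On this subspace, $j$ applications of the Poincaré inequality and the bound $|f|\le1$ give

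$$\operatorname{var}f(X)\le\mathbb Eg(\widetilde X)^2+\mathbb P(X\ne\widetilde X)\le C_P^j\,\mathbb E|\nabla^jg(\widetilde X)|^2+Ce^{-c\sqrt p}=O(p^{-j}).$$

By the min–max principle, $w_{N_{j-1}+1}=O(p^{-j})$. Since $N_j\asymp p^j$, this is (11). ∎
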